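\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Theorem}{Theorem}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\lb}{\overline{\lambda}}
\newcommand{\ab}{\overline{\alpha}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\allowdisplaybreaks

\begin{document}
\title{A Two-Term Closed-Form Priority Function and Matching Power Control for Energy Harvesting Links with Short Slots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study delay minimization for a transmitter with a data queue and a finite battery, as the slot duration $\tau$ tends to zero. Fading and data arrivals are i.i.d.\ and energy arrivals are block i.i.d., under moment and density conditions. Zhang and Lau approximated the priority function of this problem by a continuous time model, which they treated approximately in three regimes. We solve the limiting model exactly, up to scalar root finding, for every load below the water-filling capacity. For backlogs in a compact subset of $(0,\infty)$, we prove that the priority function equals this solution plus an explicit positive term of order $\tau^{2/3}$, with remainder $O(\tau\log(1/\tau))$. This corrects the earlier $o(\tau)$ error estimate. An explicit time-varying water-filling policy attains both terms, and for small $\tau$ it has average delay $O(\tau)$. For light packet traffic with sizes bounded above and below, we also obtain the minimum average delay, and a policy attaining it, up to an error that vanishes with $\tau$ and the packet rate.
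\end{abstract}

\section{Introduction}
A transmitter that lives on harvested energy must decide how fast to spend it. Spending quickly shortens the data queue now, while spending slowly delivers more bits per Joule. When all arrivals are known in advance, this tradeoff is well understood. Arafa \emph{et al.} \cite{arafa} show that the delay-minimizing power decreases between arrivals, and Cong and Zhou \cite{cong} obtain a weighted water-filling solution for fading channels.

Less is known for online control. Sharma \emph{et al.} \cite{sharma} give throughput-optimal policies and show that greedy transmission minimizes delay when the rate is linear in the power. The effect of finite storage on utility is analyzed in \cite{huang}, \cite{sri}. Simple near-optimal policies for throughput, with no data queue, appear in \cite{shaviv}, \cite{wu}. For delay, \cite{mastro} studies the shape of the value function. The closest work is that of Zhang and Lau \cite{ZL}. They replace the Markov decision process (MDP) by a virtual continuous time system (VCTS) and state that the two priority functions differ by $o(\tau)$ (their Theorem 3). They derive approximate formulas in three regimes (Theorems 5--7) and a sufficient stability condition (Theorem 8). Approximating a relative value function by a fluid or diffusion model is an established method \cite{meyn}, \cite{chen}, \cite{brav}, but we know of no work that determines its error for this link. There are three obstacles.

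\begin{itemize}
\item \textbf{Coupling of the Two Queues:} The Hamilton--Jacobi--Bellman (HJB) equation is nonlinear and two-dimensional.
\item \textbf{Randomness at an Empty Battery:} The optimal fluid path runs on an empty battery for a positive time. A real transmitter must then hold a reserve, which delays data, or vary its water level, which wastes energy. The fluid model sees neither cost.
\item \textbf{The Infinite Horizon:} The priority function is a difference of two diverging costs. The effect of the initial state on the distant future has to be bounded uniformly in the horizon.
\end{itemize}

We overcome these obstacles under Assumptions 1--3, for loads below capacity. Theorem \ref{thm:fluid} replaces the three approximations of \cite{ZL} by one exact formula. Theorem \ref{thm:main}, our main result, gives the error of the fluid approximation with its exact constant, for short slots and backlogs in a compact subset of $(0,\infty)$. Theorem \ref{thm:policy} gives a matching policy, and Theorem \ref{thm:packet} deduces asymptotic optimality of the average delay in light packet traffic.

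Several ideas come from elsewhere. Writing the backlog as a linearly weighted throughput, and the linearly falling water level that results, are from the offline theory \cite{arafa}, \cite{cong}. Our tracking rule is modeled on the self-adjusting controls of revenue management \cite{jasin}. The feedback used near an empty battery is the Airy drift of the Ferrari--Spohn diffusion \cite{FS}, which arises through the logarithmic transformation of stochastic control \cite{fleming}.

\section{System Model}
We use the model of \cite{ZL}, with a general fading law and explicit moment conditions. Slots have duration $\tau$ and index $i$. The channel, data and energy processes are mutually independent. Logarithms are natural.

\subsection{Physical Layer}
In slot $i$ the channel power gain is $g(i)$, and power $p(i)$ gives rate $\log(1+g(i)p(i))$.
\begin{Assumption}[Fading]
The gains are i.i.d.\ with a bounded density and a finite mean.
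\end{Assumption}

\subsection{Data Queue}
The backlog evolves as
\[
Q(i+1)=\big[Q(i)-\tau\log(1+g(i)p(i))\big]^++\lambda(i)\tau .
\]
\begin{Assumption}[Data Arrivals]
The $\lambda(i)\ge0$ are i.i.d.\ with mean $\lb\ge0$ and finite variance.
\end{Assumption}

\subsection{Energy Queue}
The battery has capacity $N_E>0$ and evolves as
\begin{equation}\label{eq:E}
E(i+1)=\min\{E(i)-p(i)\tau+\alpha(i)\tau,\,N_E\},\qquad 0\le p(i)\tau\le E(i).
\end{equation}
\begin{Assumption}[Energy Arrivals]
The rate $\alpha(i)\ge0$ is constant on blocks of $N$ slots and i.i.d.\ across blocks, with mean $\ab>0$ and $\EE\alpha^3<\infty$.
\end{Assumption}

We write $\epsilon=N\tau$ for the block duration. As $\tau\to0$, we keep $N$, $N_E$ and the three laws fixed, except for the data law in Section \ref{sec:packet}.

\section{Delay Minimization Problem}
A \emph{policy} $\Omega$ chooses $p(i)$, subject to \eqref{eq:E}, from the initial state, $g(i)$, and all gains and arrivals of earlier slots. Its average delay, when $\lb>0$, is
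\[
\overline D(\Omega)=\limsup_{I\to\infty}\frac1{I\lb}\sum_{i<I}\EE^\Omega Q(i).
\]
The least cost of $j$ blocks from the state $(Q(0),E(0))=(q,e)$ is
\[
J_j(q,e)=\inf_\Omega\EE^\Omega\Big[\tau\sum_{i<jN}Q(i)\Big].
\]
Call a function of $(q,e)$ \emph{regular} if it is convex, nondecreasing in $q$ and nonincreasing in $e$. Each $J_j$ is regular (Appendix B).

\begin{Definition}[Priority Function]\label{def:V}
A priority function $V^*$ is either of the following.
\begin{itemize}
\item The pointwise upper or lower limit of $J_j-J_j(0,0)$ as $j\to\infty$.
\item A function $h-h(0,0)$, where $h$ is regular, is $O(1+q^2)$, and solves the Bellman equation
\[
\theta^*+h(q,e)=\inf_\Omega\EE^\Omega\Big[\tau\sum_{i<N}Q(i)+h(Q(N),E(N))\Big].
\]
\end{itemize}
\end{Definition}
Our results hold for each choice, so we need neither uniqueness of $h$ nor convergence of value iteration. Costs in \cite{ZL} are ours divided by $\lb\tau$.

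\section{Exact Virtual System Solution and Its Approximation Error}
\subsection{Exact Solution of the VCTS}
Water-filling at level $w$ uses the power $(w-1/g)^+$. Define
\[
P(w)=\EE(w-1/g)^+,\qquad R(w)=\EE(\log wg)^+,\qquad \Psi(w)=wR(w)-P(w).
\]
Then $\Psi(w)=\EE\max_{p\ge0}[w\log(1+gp)-p]$, and
\[
P'(w)=\Pr[g>1/w],\qquad R'=P'/w,\qquad \Psi'=R .
\]
Let $w_*$ solve $P(w_*)=\ab$. Then $R_*=R(w_*)$ is the capacity at average power $\ab$ \cite{GV}.

In the VCTS, the controller chooses at each time $t$ a power allocation over the channel states, with mean power $p(t)$ and mean rate $r(t)$. The state follows $\dot q=\lb-r$, reflected at $0$, and $\dot e=\ab-p$, reflected at $N_E$, subject to $e\ge0$. Let $V(q,e)$ be the least value of $\int_0^\infty q(t)\,dt$. The additional peak constraint used in \cite{ZL} is treated in Remark \ref{rem:ZL}. For $w\ge w_*$ put
\[
G_q(w)=\Psi(w)-\lb w+\ab,\qquad G_e(w)=\int_{w_*}^w(P(s)-\ab)\,ds .
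\]

\begin{Theorem}[Closed-Form Solution for All Loads]\label{thm:fluid}
Let $\lb<R_*$, $q>0$ and $0\le e\le N_E$. There is a unique pair $w\ge w_*$, $\nu>0$ with
\begin{equation}\label{eq:param}
q=\nu G_q(w),\qquad e=\nu G_e(w).
\end{equation}
The level $w$ is an increasing function of $e/q$ alone, and
\begin{equation}\label{eq:V}
V(q,e)=\tfrac12\nu(wq-e).
\end{equation}
Water-filling at level $w(t)=\max\{w_*,w-t/\nu\}$ is optimal and empties the queue at time $T=\nu w$. For $e>0$ we have $\partial_qV=\nu w$ and $\partial_eV=-\nu$, and $V$ satisfies the HJB equation.
\end{Theorem}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

\subsection{Expansion of the Priority Function}
Let $-a_1\approx-2.338$ be the largest zero of the Airy function $\Ai$. Define
\[
\rho=\Pr[g>1/w_*],\qquad \sigma^2=\Var\alpha+\frac1N\Var\big[(w_*-1/g)^+\big],\qquad
\kappa=\frac{3a_1}4\Big(\frac{\sigma^4}{2\rho}\Big)^{1/3}.
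\]
All three are positive. With $\nu$ as in \eqref{eq:param}, let
\begin{equation}\label{eq:Vhat}
\widehat V(q,e)=V(q,e)+\kappa\,(N\tau)^{2/3}\nu^{4/3}.
\end{equation}

\begin{Theorem}[Two-Term Closed-Form Priority Function]\label{thm:main}
Suppose that Assumptions 1--3 hold, $\lb<R_*$ and $0<q_{\min}\le q_{\max}<\infty$. There are $C,\tau_0>0$ such that, for $\tau\le\tau_0$ and $(q,e)\in[q_{\min},q_{\max}]\times[0,N_E]$, every priority function satisfies
\[
\big|V^*(q,e)-\widehat V(q,e)\big|\le C\tau\log(1/\tau).
\]
The same bound holds with $J_j(q,e)-J_j(0,0)$ in place of $V^*(q,e)$, for every $j\ge T/\epsilon$.
\end{Theorem}
\begin{IEEEproof}See Appendices B--D.\end{IEEEproof}

\begin{Remark}[Relation to Theorem 3 of \cite{ZL}]\label{rem:ZL}
The VCTS of \cite{ZL} also limits the instantaneous power to $e(t)/\tau$. Let $e>0$ and let $\tau$ be small. The optimal plan for $(q,e-\tau w)$ never uses a power above $w$, so it meets this limit if the energy $\tau w$ is kept in reserve. The constrained optimal cost therefore lies between $V(q,e)$ and $V(q,e-\tau w)=V(q,e)+O(\tau)$. By Theorem \ref{thm:main}, it falls short of $V^*$ by $(\kappa+o(1))\epsilon^{2/3}\nu^{4/3}$. This gap depends on the state, so no additive normalization removes it. In the units of \cite{ZL} it grows like $\tau^{-1/3}$. Hence the $o(\tau)$ estimate does not hold for the optimal cost of that VCTS.
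\end{Remark}

\section{Closed-Form Power Control}
\subsection{The Policy}
For $K\ge1$ and $y,z>0$ define
\[
\mu=\rho w_*,\quad \beta=\frac{\sigma^2}{\mu},\quad L_K=\Big(\frac{\sigma^4K}{2\mu}\Big)^{1/3},\quad
u(y)=-\frac{\Ai'(y-a_1)}{\Ai(y-a_1)},\quad v_K(z)=\frac{\beta}{L_K}\,u\Big(\frac z{L_K}\Big).
\]
Given the initial state, solve \eqref{eq:param} and set
\begin{gather*}
\hat\nu=\nu/\epsilon,\qquad n=\lfloor\hat\nu w\rfloor,\qquad n_2=\lfloor\hat\nu w_*\rfloor,\qquad n_1=n-n_2,\qquad K_k=n-k,\qquad m_k=n_1-k,\\
w_k=\max\{w_*,K_k/\hat\nu\},\qquad \bar x_k=\sum_{l=k}^{n-1}(P(w_l)-\ab).
\end{gather*}
Thus $w_k$ is the planned level in block $k$, and $\bar x_k$ is the planned value of $x_k=E(kN)/\epsilon$. Put $d_k=x_k-\bar x_k$, and let $\bar w$ solve $P(\bar w)=P(w)+\ab/2$. Fix $w^\circ<w_*$ with $R(w^\circ)>\lb$, and fix a sufficiently large constant $x^\circ\ge\max\{4w_*,2\beta\}$. Neither depends on $\tau$.

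\begin{Definition}[Policy $\Omega^\circ$]
In block $k$, use $p(i)=(W_k-1/g(i))^+$ with the following level.
\begin{itemize}
\item \emph{Stage 1 (tracking).} Let $S$ be the first $k$ at which $k=n_1$, or $|d_k|>\ab m_k/2$, or $x_k<\bar w$. For $k<S$, solve $P(W_k)=P(w_k)+d_k/m_k$.
\item \emph{Stage 2 (small reserve).} For $S\le k<n$, take $W_k=w_*\big(1+\min\{1,v_{K_k}(x_k+3)\}\big)$ if $x_k\ge x^\circ$, and $W_k=0$ otherwise.
\item \emph{Stage 3 (recharging).} For $k\ge n$, take $W_k=w^\circ$ if $x_k\ge w^\circ$, and $W_k=0$ otherwise.
\end{itemize}
\end{Definition}
The policy is feasible because $W_k\le x_k$. It is not stationary, since it uses the initial backlog and a clock as well as the current channel and battery states.

\subsection{Optimality and Stability}
\begin{Theorem}[Performance of $\Omega^\circ$]\label{thm:policy}
Under the hypotheses of Theorem \ref{thm:main}, the following hold for $\tau\le\tau_0$, the same initial states, and all $j\ge n$.
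\begin{enumerate}
\item Using $\Omega^\circ$ for $n$ blocks and continuing optimally for $j-n$ blocks costs at most $J_j(q,e)+C\tau\log(1/\tau)$.
\item Using $\Omega^\circ$ for all $j$ blocks costs at most $J_j(q,e)+C\tau\big(\log(1/\tau)+j\epsilon\big)$.
\item If $\lb>0$, then $\tau\le\inf_\Omega\overline D(\Omega)\le\overline D(\Omega^\circ)\le C\tau$.
\end{enumerate}
If instead $\lb>R_*$, every policy has infinite average delay.
\end{Theorem}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

\subsection{Minimum Average Delay in Light Packet Traffic}\label{sec:packet}
We now let data arrive in packets whose size does not shrink with $\tau$. In each slot, independently, a packet arrives with probability $\eta\tau$. The sizes are i.i.d.\ copies of a variable $b\in[q_{\min},q_{\max}]$. Let $V_0$, $\widehat V_0$ and $\Omega^\circ_0$ be the objects above for the system with no data arrivals.

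The policy $\Omega^{\rm pk}$ serves the packets in order, with one cycle for each. A cycle starts at a block boundary with a full battery. It runs $\Omega_0^\circ$ from $(b,N_E)$ until the block in which the packet is finished. It then stays silent until the battery is full at a block boundary. Nothing is sent between cycles.

\begin{Theorem}[Closed-Form Average Delay]\label{thm:packet}
Suppose that Assumptions 1 and 3 hold and that the system starts at $(0,N_E)$. There is a $C$ such that, for all sufficiently small $\eta>0$ and $\tau>0$,
\[
\frac{\EE\widehat V_0(b,N_E)}{\EE b}-C\tau\log\frac1\tau\ \le\ \inf_\Omega\overline D(\Omega)\ \le\ \overline D(\Omega^{\rm pk})\ \le\ \frac{\EE\widehat V_0(b,N_E)}{\EE b}+C\Big(\eta+\tau\log\frac1\tau\Big).
\]
\end{Theorem}
\begin{IEEEproof}See Appendix E.\end{IEEEproof}

\section{Comparison under Rayleigh Fading}
Let $g$ be exponential with mean one, as in \cite{ZL}, and let $E_1$ be the exponential integral. Then
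\[
R(w)=E_1(1/w),\qquad P(w)=w\exp(-1/w)-E_1(1/w),\qquad \rho=\exp(-1/w_*).
\]
With $\Pi(w)=\frac12[(w^2+w)\exp(-1/w)-(2w+1)E_1(1/w)]$, we also have
\[
G_e(w)=\Pi(w)-\Pi(w_*)-\ab(w-w_*),\qquad \sigma^2=\Var\alpha+(2\Pi(w_*)-\ab^2)/N .
\]

\emph{Priority function.} The formulas in Theorems 5--7 of \cite{ZL} decrease in $q$ at low battery levels. The exact solution \eqref{eq:V} increases in $q$ and needs no division into regimes.

\emph{Range of loads.} Theorem 8 of \cite{ZL} requires $\lb<\EE\log(1+g\alpha)$. This bound is below $R_*$, since it is the rate of an allocation that ignores the channel. For $\ab=1$ it is less than $0.60$, whereas $R_*\approx0.71$. That theorem concerns the second moment of the backlog and has an explicit battery condition. Ours concerns the mean backlog for small $\tau$, and covers every load below $R_*$.

\emph{Light traffic.} Corollary 4 of \cite{ZL} prescribes $p=E/\tau$ at small loads. The battery then holds at most one slot of harvest. For packet traffic, the lower bound argument of Appendix E shows that this rule has delay at least $\EE V_0(b,0)/\EE b-o(1)$. Since $\partial_eV_0<0$, it is strictly worse than $\Omega^{\rm pk}$ in the limit $\eta,\tau\to0$.

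\section{Summary}
For loads below capacity and short slots, we have found the first two terms of the priority function at positive backlogs, together with a policy that attains them. The second term is the cost of working with a nearly empty battery. The same formula gives the minimum average delay in light packet traffic. For a fixed arrival law we have determined only the order $\tau$ of the average delay, and we do not claim that Stage 3 achieves the best constant.

\section*{Appendix A: Proof of Theorem \ref{thm:fluid}}
We have $G_q(w_*)=w_*(R_*-\lb)>0$, $G_q'=R-\lb>0$ and $(wG_q-G_e)'=2G_q$. Hence $wG_q>G_e$. The function $G_e'G_q-G_q'G_e$ vanishes at $w_*$ and has derivative $P'(G_q-G_e/w)>0$. So $G_e/G_q$ increases strictly from $0$. It is unbounded because $G_e\ge\rho(w-w_*)^2/2$ and $G_q=O(w\log w)$. This proves the claims about \eqref{eq:param}.

Let $\pi(t)=(T-t)/w(t)=\min\{\nu,(T-t)/w_*\}$. Every control satisfies
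\begin{gather*}
\int_0^\infty q(t)\,dt\ge Tq+\int_0^T(T-t)(\lb-r(t))\,dt,\qquad (T-t)r(t)\le\pi(t)\big[\Psi(w(t))+p(t)\big],\\
\int_0^T\pi(t)(p(t)-\ab)\,dt=\int_0^T(-\pi'(t))\int_0^t(p(s)-\ab)\,ds\,dt\le\nu e .
\end{gather*}
Together these give a lower bound that does not depend on the control. The proposed control has $q(t)=\pi(t)G_q(w(t))$ and $e(t)=\nu G_e(w(t))$ on $[0,T]$. It is feasible, and $e(t)=0$ wherever $\pi'\neq0$. It therefore gives equality in all three bounds. Its cost is
\[
\nu^2\int_{w_*}^wG_q(s)\,ds+\tfrac12\nu^2w_*G_q(w_*)=\tfrac12\nu^2\big(wG_q(w)-G_e(w)\big),
\]
which is \eqref{eq:V}. Differentiating and using $wG_q'-G_e'=G_q$ gives $dV=\nu w\,dq-\nu\,de$. Finally, the HJB equation reads
\[
q+\min_{(p,r)}\big[\nu w(\lb-r)-\nu(\ab-p)\big]=q-\nu G_q(w)=0 .
\]

\section*{Appendix B: Reduction to a Finite Horizon}
From now on $M=1/\epsilon$ is large and $B=MN_E$. We divide states by $\epsilon$ and costs by $\epsilon^2$, and keep the names $J_j$, $h$, $\theta^*$. Positive constants $c,C$ may change from line to line. They do not depend on $M$, the horizon or the initial state. On the state set of Theorem \ref{thm:main}, $w$ is bounded and $\hat\nu,n,n_2\asymp M$.

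Let $q_k=Q(kN)/\epsilon$. Let $\lambda_k,\alpha_k,p_k,r_k$ be the averages over block $k$ of the data rate, energy rate, power and transmission rate. Let $\mathsf c_k$ be the block's cost and $o_k$ its battery overflow. Write $\EE_k$ for expectation given the history before block $k$. The slot dynamics imply
\begin{gather}
x_{k+1}=x_k+\alpha_k-p_k-o_k,\qquad 0\le o_k\le\alpha_k,\qquad o_k>0\ \Rightarrow\ x_{k+1}\ge B-p_k,\label{eq:bx}\\
(q_k+\lambda_k-r_k)^+\le q_{k+1}\le(q_k-r_k)^++\lambda_k,\qquad q_{k+1}-\lambda_k\le\mathsf c_k\le q_k+\lambda_k.\label{eq:bq}
\end{gather}

\begin{Lemma}\label{lem:stage3}
There are $A_0,\gamma>0$ such that, under the Stage 3 rule, $Z_k=q_k+A_0\exp(-\gamma x_k)$ satisfies
\[
\EE_kZ_{k+1}^2\le Z_k^2-cZ_k+C .
\]
\end{Lemma}
\begin{IEEEproof}
In a block with level $w^\circ$, the variable $\alpha_k-p_k$ is bounded below and has positive mean. Choose $\gamma>0$ with $\EE\exp(-\gamma(\alpha_k-p_k))\le1$. Then choose $A_0$ with
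\[
A_0\exp(-\gamma w^\circ)\big(1-\EE\exp(-\gamma\alpha)\big)\ge R(w^\circ).
\]
Put $D_k=\lambda_k-r_k+A_0[\exp(-\gamma x_{k+1})-\exp(-\gamma x_k)]$. By \eqref{eq:bx}, in both active and silent blocks,
\begin{equation}\label{eq:D}
\EE_kD_k\le\lb-R(w^\circ)+A_0\exp(-\gamma(B-w^\circ))\le-c,\qquad \EE_kD_k^2\le C .
\end{equation}
By \eqref{eq:bq}, $Z_{k+1}^2\le(Z_k+D_k)^2+(\lambda_k+A_0)^2$. Take expectations.
\end{IEEEproof}

Let $\cJ_j$ denote either $J_j$ or $h+j\theta^*$, with $h$ as in Definition \ref{def:V}.

\begin{Lemma}\label{lem:red}
For all $j\ge0$, $q\ge0$ and $x\in[0,B]$, we have $0\le\cJ_j(q,x)-\cJ_j(0,B)\le C(q^2+M)$.
\end{Lemma}
\begin{IEEEproof}
A feasible power sequence stays feasible with more initial energy, and it costs no more from a smaller backlog. Next, average two initial states and their power sequences, with the same gains and arrivals. By induction and concavity of the rate, the resulting battery is at least the average battery, and the resulting backlog is at most the average backlog. So $J_j$ is regular. The first inequality follows from monotonicity.

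Run the Stage 3 rule. The battery never drops by more than $w^\circ$ in a block, and its mean increment is at least $c$ when $x_k<B/2$. Let $\Phi=A_1Z^2+A_2(B-x)$. By Lemma \ref{lem:stage3}, for large $A_1$,
\[
\EE_k\Phi_{k+1}-\Phi_k\le-2q_k+CA_1+A_2\big(w^\circ1\{x_k\ge B/2\}-c\,1\{x_k<B/2\}\big).
\]
Choose $A_2$, and then a constant $\hat q$, so that the right side is at most $-(q_k+\lb+1)$ outside the set $\{q\le\hat q,\ x\ge B/2\}$. The hitting time $\varsigma$ of this set satisfies
\[
\EE\sum_{k<\varsigma}(q_k+\lb+1)\le\Phi_0\le C(q^2+M).
\]
Switch to optimal control at $\varsigma$. Since $J_j$ is regular and nondecreasing in $j$, we get, for $\cJ_j=J_j$,
\begin{equation}\label{eq:hit}
\cJ_j(q,x)\le C(q^2+M)+\cJ_j(\hat q,B/2).
\end{equation}

For $h$, note that $\theta^*\ge0$, because costs are nonnegative and $h\ge h(0,B)$. Hence
\[
h(q,x)\le\EE\Big[\sum_{k<\varsigma\wedge l}\mathsf c_k+h(q_{\varsigma\wedge l},x_{\varsigma\wedge l})\Big].
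\]
On $\{\varsigma>l\}$, \eqref{eq:bq} gives $q_l^2\le\hat q^2+2\sum_{k<\varsigma}q_kr_k$, and the right side is integrable. Letting $l\to\infty$ gives \eqref{eq:hit} in this case too.

Finally, convexity and \eqref{eq:hit} give
\[
2\cJ_j(\hat q,B/2)\le\cJ_j(0,B)+\cJ_j(2\hat q,0)\le\cJ_j(0,B)+CM+\cJ_j(\hat q,B/2).
\]
So $\cJ_j(\hat q,B/2)\le\cJ_j(0,B)+CM$. Substitute this into \eqref{eq:hit}.
\end{IEEEproof}

\section*{Appendix C: The Cost of a Nearly Empty Battery}
Let $\ell_k(w)\ge0$ be the average over block $k$ of
\[
\Delta_w(g,p)=\max_{p'\ge0}[w\log(1+gp')-p']-[w\log(1+gp)-p].
\]
Write $\ell_k=\ell_k(w_*)$ and $\bar\ell_k=\EE_k\ell_k$. For a stopping time $S\le n_1$, define
\[
\cR=\EE_S\sum_{k=S}^{n-1}\big[K_k(\ell_k+o_k)+x_k\big],\qquad \Lambda(K)=a_1\sum_{l=1}^KL_l .
\]

\begin{Lemma}\label{lem:layer}
Every policy satisfies $\cR\ge\Lambda(K_S)-CM\log M$. If Stage 2 is used from block $S$ on, then
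\begin{gather}
\cR\le\Lambda(K_S)+C\big(M\log M+\sqrt M\,x_S^{3/2}\big),\label{eq:Rup}\\
\EE_S\Big[x_n^2+\Big(\sum_{k=S}^{n-1}\bar\ell_k\Big)^2+M\sum_{k=S}^{n-1}o_k\Big]\le C(M\log M+x_S^2).\label{eq:mom}
\end{gather}
\end{Lemma}

\emph{Step 1, Properties of $v_K$.}
We use these standard facts \cite[Ch.~9]{dlmf}. The function $\Ai$ is entire of order $3/2$ and solves $\Ai''(y)=y\Ai(y)$. Its zeros $-a_j$ are simple and negative, with $a_j\asymp j^{2/3}$. We have $0<\Ai<1$ on $(-a_1,\infty)$, and $-\Ai'(y)/\Ai(y)\sim\sqrt y$ at infinity. The differential equation and the Hadamard product give
\[
u'-u^2+y=a_1,\qquad u'(y)=\sum_{j\ge1}(y+a_j-a_1)^{-2}\asymp y^{-2}+y^{-1/2}.
\]
Also $u=-1/y+O(y)$ at $0$, and $u\sim\sqrt y$ at infinity. Since $u'\ge y^{-2}$, it follows that $u\ge-1/y$ and that $yu(y)$ is increasing.

Write $L=L_K$, $v=v_K(z)$ and $y=z/L$. Rescaling gives, for $K,z\ge1$,
\begin{gather}
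\tfrac12K\sigma^2v'-\tfrac12K\mu v^2+z=a_1L,\label{eq:ric}\\
-\beta/z\le v\le C\sqrt{z/K},\qquad \beta z^{-2}\le v'\asymp z^{-2}+(Kz)^{-1/2},\qquad v_{K+1}\le v_K,\label{eq:v1}\\
|v|\le Czv',\qquad |v''|\le2v'/z,\qquad |v'''|\le6v'/z^2,\qquad zv\ge cy^{3/2}-C,\label{eq:v2}\\
Kv'\,(1/z+|v|+v')\le C(1+y^{-3}),\qquad K|v|^3\le C(y^{-3}+y^{3/2}).\label{eq:v3}
\end{gather}
Moreover, $v>0$ implies $y\ge c$. We also use that $P'$ is locally Lipschitz on $(0,\infty)$, by Assumption 1.

\emph{Step 2, Lower bound.}
Let $A$ be a large constant. Until it is fixed below, $c$ and $C$ do not depend on it. For $x\ge-w_*$ put
\[
z=x+A^2,\quad t=z+A\log z,\quad \Theta(v)=\frac{v}{1+Av^+},\quad \vartheta_K(x)=\Theta(v_K(t)),\quad f_K(x)=K\int_0^x\vartheta_K .
\]
For large $A$ we have $z\le t\le2z$, $1\le t'\le2$ and $|\vartheta_K|\le1/2$. The function $\vartheta=\vartheta_K$ is increasing, so $f_K$ is convex. By \eqref{eq:v1},
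\begin{equation}\label{eq:ftime}
f_{K+1}(x)-f_K(x)\le x\,\vartheta(x)^+\qquad(x\ge0).
\end{equation}

Consider a block with $x_k=x$ and $K_k=K$. Let $p^*=(w_*-1/g)^+$, with block average $p_k^*$. The variable $\xi=\alpha_k-p_k^*\ge-w_*$ has mean zero and variance $\sigma^2$. Put $\theta=\vartheta(x+\xi)$. Since $x_{k+1}=x+\xi-(p_k-p_k^*)-o_k$ and $\theta\le1$, convexity gives, on every sample path,
\begin{equation}\label{eq:path}
K(\ell_k+o_k)+f_K(x_{k+1})\ge f_K(x+\xi)+K\big[\ell_k-\theta(p_k-p_k^*)\big].
\end{equation}
The function $\Delta_{w_*}(g,p)-\theta(p-p^*)$ is minimized at $p^\theta=(w_*/(1-\theta)-1/g)^+$. Its minimum is $-\int_0^\theta(p^s-p^*)\,ds$. If $|\theta|\le\bar\theta\le1/2$, this is at least
\[
-\frac{w_*\bar\theta^2}{2(1-\bar\theta)}\,1\{g>(1-\bar\theta)/w_*\}.
\]
Let $\omega$ and $\omega_2$ be the suprema of $\vartheta'$ and $|\vartheta''|$ on $[x-w_*,\infty)$; note that $\vartheta'$ is continuous and piecewise smooth. Take
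\[
\bar\theta=\min\{1/2,\ |\vartheta(x)|+(\alpha_k+w_*)\omega\}.
\]
This is independent of the block's gains. So the bracket in \eqref{eq:path} has mean at least $-\EE_k[\mu\bar\theta^2/2+C\bar\theta^3]$. Taylor's formula for $f_K(x+\xi)$, together with \eqref{eq:ftime}, $\EE\alpha^3<\infty$ and $\omega\le C$, now gives
\begin{equation}\label{eq:sub}
\EE_k[K(\ell_k+o_k)+f_K(x_{k+1})]+x-f_{K+1}(x)\ge I_1-I_2,
\end{equation}
where
\[
I_1=\tfrac12K\sigma^2\vartheta'-\tfrac12K\mu\vartheta^2+x,\qquad I_2=x\vartheta^++CK\big(\omega_2+|\vartheta|\omega+\omega^2+|\vartheta|^3\big).
\]

In the rest of this step, $v$ is evaluated at $t$. By \eqref{eq:v1}--\eqref{eq:v2},
\[
\omega\le Cv',\qquad |\vartheta''|\le CA\,v'^2\,1\{v>0\}+Cv'/t .
\]
So \eqref{eq:v3} gives $K(\omega_2+|\vartheta|\omega+\omega^2)\le C(A+Kt^{-3})$. Next, $K|\vartheta|^3\le CKt^{-3}+Kv^2\vartheta^+$. Finally, $x\vartheta^+\le tv^+\le C$ when $t/L$ is bounded, while $x\le t\le CKv^2$ when $t/L$ is large. Therefore
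\[
I_2\le CA+C\big(Kt^{-3}+Kv^2\vartheta^+\big).
\]
On the other hand, \eqref{eq:ric} gives
\[
I_1=a_1L-(t-x)+\tfrac12K\sigma^2v'(\Theta't'-1)+\tfrac12K\mu(v^2-\vartheta^2).
\]
Here $\Theta't'-1\ge A/z-4Av^+$ and $v^2-\vartheta^2\ge Av^2\vartheta^+$. Since $v'\ge\beta t^{-2}$ and $Kv'v^+\le C$,
\[
I_1\ge a_1L-A^2-A\log z-CA+cA\big(Kt^{-3}+Kv^2\vartheta^+\big).
\]
Fix $A$ so large that the last term dominates the matching term in $I_2$. Then the right side of \eqref{eq:sub} is at least $a_1L_K-C\log M$ for all $x\in[0,B]$. Summing over the blocks gives
\[
\cR\ge\Lambda(K_S)-CM\log M+f_{K_S+1}(x_S)-\EE_Sf_1(x_n).
\]
On $[0,B]$ we have $f_K\ge-\beta K\log(1+B)$ and $f_1\le B$. The lower bound follows.

\emph{Step 3, Drift inequalities for Stage 2.}
Now let $z=x+3$, $y=z/L$, $v=v_K(z)$ and $\zeta=\alpha_k-p_k$. Define
\[
F_K(z)=-\beta K\log\Ai(y-a_1),\qquad \chi_K(z)=-Kv_K(z)\log z,\qquad \Xi_K(z)=z^2+\chi_K(z).
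\]
Then $F_K\ge0$ and $F_K'=Kv$. The derivative $\partial_KF_K=\beta[-\log\Ai(y-a_1)-yu(y)/3]$ tends to $+\infty$ as $y\to0$ and as $y\to\infty$, so it is bounded below. With \eqref{eq:v1}--\eqref{eq:v2} we obtain, for $z\ge3$,
\begin{gather}
F_K-F_{K+1}\le C,\qquad \chi_K-\chi_{K+1}\le v\log z,\label{eq:time}\\
\chi_K'\le-\beta K(\log z-1)/z^2,\qquad |\chi_K^{(l)}|\le CKv'z^{1-l}\log z\quad(l=1,2,3).\label{eq:chi}
\end{gather}
Call a block \emph{silent} if $x<x^\circ$, \emph{saturated} if $x\ge x^\circ$ and $v>1$, and \emph{ordinary} otherwise. Set $\cG_k=K$, $z$ and $y^{-3}+y^{3/2}$ in these three cases, respectively. We claim that
\begin{align}
K\bar\ell_k+x+\EE_kF_K(z+\zeta)-F_{K+1}(z)&\le a_1L+C\cG_k,\label{eq:dF}\\
\EE_k\Xi_K(z+\zeta)-\Xi_{K+1}(z)&\le-c\,\cG_k+C\log M.\label{eq:dXi}
\end{align}

In an ordinary block, $-1/2\le v\le1$ and $z+\zeta\ge\max\{3,z/2\}$. We have
\[
\bar\ell_k=\int_{w_*}^{W_k}P'(s)(1-w_*/s)\,ds=\tfrac12\mu v^2+O(|v|^3).
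\]
Also $\EE_k\zeta=-\mu v+O(v^2)$, $\EE_k\zeta^2=\sigma^2+O(|v|)$ and $\EE_k|\zeta|^3\le C$. With $\cL\phi=\frac12\sigma^2\phi''-\mu v\phi'$, Taylor's formula gives
\[
\EE_k\phi(z+\zeta)-\phi(z)=\cL\phi+O\Big(v^2|\phi'|+|v\phi''|+\sup_{s\ge\max\{3,z/2\}}|\phi'''(s)|\Big).
\]
For $\phi=F_K$ the error is $O(\cG_k)$, by \eqref{eq:v2}--\eqref{eq:v3}. So \eqref{eq:ric} and \eqref{eq:time} give \eqref{eq:dF}.

Differentiating \eqref{eq:ric} gives $\cL(Kv)=-1$. The product rule and \eqref{eq:ric} then yield
\[
\cL\chi_K=\log z+2-\frac{2a_1}y+\frac{u(y)}{y^2}\le\log z+C-\tfrac12y^{-3}.
\]
By \eqref{eq:chi} and \eqref{eq:v3}, the Taylor error for $\chi_K$ is at most $C(1+y^{-3})(|v|+1/z)\log z$, with $C$ independent of $x^\circ$. For $y>1$ this is $O(\log z)$. For $y\le1$ we have $|v|\le C/z$, so it is at most $y^{-3}/4$ once $x^\circ$ is large. This fixes $x^\circ$. Convexity of $P$ gives $\EE_k\zeta\le-\mu v$, and hence
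\[
\EE_k(z+\zeta)^2-z^2\le-2\mu zv+C\le-cy^{3/2}+C .
\]
Adding these bounds and using \eqref{eq:time} gives \eqref{eq:dXi}.

In a saturated block, $z\ge cK$, $\bar\ell_k\le C$ and $\EE_k\zeta\le-\mu$. On the range of $z+\zeta$ we have $F_K''\le C$ and $|\chi_K'|\le C\log z$. Since $F_K'(z)>0$, the left side of \eqref{eq:dF} is at most $Cz$. The left side of \eqref{eq:dXi} is at most $-2\mu z+C\sqrt z\log z\le-\mu z+C$.

In a silent block, $z$ and $\bar\ell_k$ are bounded and $\zeta=\alpha_k\ge0$. Since $F_K'(s)\le C\sqrt{Ks}$, the left side of \eqref{eq:dF} is at most $CK$. By \eqref{eq:chi} and $\ab>0$, the mean change in $\chi_K$ is at most $-cK$. The other terms in \eqref{eq:dXi} are at most $C$. This proves the claim.

\emph{Step 4, Summation.}
On $[B/2,\infty)$ we have $F_K'\ge0$ and $\Xi_K'\ge cM$ for all $K\le n$. By \eqref{eq:bx}, therefore,
\[
F_K(x_{k+1}+3)\le F_K(z+\zeta),\qquad \Xi_K(x_{k+1}+3)+cMo_k\le\Xi_K(z+\zeta).
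\]
Sum \eqref{eq:dXi} over the blocks, using $\Xi_K\le z^2+CK$ and $\Xi_1\ge z^2/2-C$. This gives
\begin{equation}\label{eq:G}
\EE_S\Big[x_n^2+\sum_{k=S}^{n-1}(\cG_k+Mo_k)\Big]\le C(x_S^2+M\log M).
\end{equation}
Next sum \eqref{eq:dF} and apply \eqref{eq:G}. Since $0\le F_K(z)\le C(M\log M+\sqrt M z^{3/2})$ for $K\le n+1$, and $x_S\le B$, we obtain \eqref{eq:Rup}.

In all three cases, $\bar\ell_k\le C$ and $K_k\bar\ell_k^{3/2}\le C\cG_k$. For every $H\ge1$,
\[
\bar\ell_k\le\min\{C,H^2/K_k^2\}+K_k\bar\ell_k^{3/2}/H,
\]
so $\sum\bar\ell_k\le CH+C\sum\cG_k/H$. Taking $H=(1+\sum\cG_k)^{1/2}$ on each sample path gives $(\sum\bar\ell_k)^2\le C(1+\sum\cG_k)$. Now \eqref{eq:mom} follows from \eqref{eq:G}, and Lemma \ref{lem:layer} is proved.

\section*{Appendix D: Proof of Theorems \ref{thm:main} and \ref{thm:policy}}
\emph{Step 1, An identity for the excess cost.}
Define the unreflected and the planned backlog by
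\[
\tilde q_k=q_0+\sum_{l<k}(\lambda_l-r_l),\qquad \bar q_k=q_0+\sum_{l<k}(\lb-R(w_l)).
\]
The sums defining $\bar q_k$ and $\bar x_k$ are Riemann sums of bounded monotone functions. So they differ from the scaled path of Theorem \ref{thm:fluid} by $O(1)$. In particular,
\[
\bar x_0=x_0+O(1),\qquad \bar q_n=O(1),\qquad \bar q_k\ge cK_k-C,\qquad \sum_{k=1}^n\bar q_k=M^2V(q,e)+O(M).
\]
Consequently
\begin{equation}\label{eq:def}
\EE\sum_{k=1}^n\tilde q_k=M^2V(q,e)+\mathcal D+O(M),\qquad \mathcal D=\sum_{k<n}K_k\big(R(w_k)-\EE r_k\big).
\end{equation}
For every policy and every level $s>0$, \eqref{eq:bx} gives
\begin{equation}\label{eq:one}
s\,\EE_kr_k=\Psi(s)+\ab+\EE_k[x_k-x_{k+1}-o_k-\ell_k(s)].
\end{equation}
Let $S\le n_1$ be a stopping time. For $k<S$, take $s=w_k$ and multiply by $\hat\nu$. For $k\ge S$, take $s=w_*$ and multiply by $K_k/w_*$. Sum, using $\Psi(w_*)+\ab=w_*R_*$ and
\begin{gather*}
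\sum_{k=S}^{n-1}K_k(x_k-x_{k+1})=K_Sx_S-\sum_{k=S}^{n-1}x_k+O(M),\\
\sum_{k<n_1}K_kR(w_k)=\hat\nu\bar x_0+\hat\nu\sum_{k<n_1}(\Psi(w_k)+\ab).
\end{gather*}
The result is
\begin{equation}\label{eq:id}
\mathcal D=\EE\Big[\hat\nu\sum_{k<S}(\ell_k(w_k)+o_k)+\sum_{k=S}^{n_1-1}\delta_k-\Big(\frac{K_S}{w_*}-\hat\nu\Big)x_S+\frac{\cR}{w_*}\Big]+O(M).
\end{equation}
Here $\delta_k=\hat\nu[\Psi(w_k)-\Psi(w_*)-R_*(w_k-w_*)]$. For $k<n_1$,
\begin{equation}\label{eq:wk}
(m_k-1)/\hat\nu\le w_k-w_*\le m_k/\hat\nu,
\end{equation}
so $0\le\delta_k\le Cm_k^2/M$. Direct summation gives
\begin{equation}\label{eq:Lam}
\Lambda(n_2)/w_*=\kappa\hat\nu^{4/3}+O(M^{1/3}).
\end{equation}

\emph{Step 2, Lower bound.}
Take $S=n_1$, so that $K_S=n_2\le\hat\nu w_*$. Then \eqref{eq:id}, Lemma \ref{lem:layer} and \eqref{eq:Lam} give $\mathcal D\ge\kappa\hat\nu^{4/3}-CM\log M$. Since $\mathsf c_k\ge\tilde q_{k+1}-\lambda_k$,
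\begin{equation}\label{eq:low}
J_n(q_0,x_0)\ge M^2\widehat V(q,e)-CM\log M .
\end{equation}

\emph{Step 3, The tracking stage.}
Now use $\Omega^\circ$ and its stopping time $S$. For $k<S$ we have $\ab/2\le P(W_k)\le P(\bar w)$. On this range $P'$ is bounded below, so
\begin{equation}\label{eq:track}
|W_k-w_k|\le C|d_k|/m_k,\qquad \EE_k\ell_k(w_k)\le Cd_k^2/m_k^2 .
\end{equation}
The variable $d_{k+1}+o_k$ has conditional mean $(1-1/m_k)d_k$ and bounded conditional variance. The sequence $\bar x_k$ is convex and vanishes at $n_1$, so $\bar x_k\le B+C-ck$ for $k\le n_1$. Thus $o_k>0$ implies $d_{k+1}\ge c(k+1)-C$. Expanding the square gives
\[
(d_{k+1}+o_k)^2\ge d_{k+1}^2+c(k+1)o_k-C .
\]
Hence, for $k<S$,
\begin{equation}\label{eq:dd}
\EE_k[d_{k+1}^2+c(k+1)o_k]\le(1-1/m_k)^2d_k^2+C .
\end{equation}
First divide \eqref{eq:dd} by $k+1$ and sum, recalling that $d_0=O(1)$. Then divide it by $m_k=m_{k+1}+1$ and sum, using $(m-1)^2/m^3\le1/(m+1)-1/(2m^2)$ for $m\ge1$. Together these give
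\begin{equation}\label{eq:logs}
\EE\Big[\sum_{k<S}\Big(o_k+\frac{d_k^2}{m_k^2}\Big)+\frac{d_S^2}{m_S+1}\Big]\le C\log M .
\end{equation}

Write $m=m_S$. By \eqref{eq:wk}, $c\,m(m-1)/M\le\bar x_S\le Cm^2/M$. Suppose that $m$ exceeds a large multiple of $\sqrt M$. Then either of the two early stopping conditions forces $|d_S|\ge cm^2/M$. So in all cases $(m+1)^3/M\le CM+CMd_S^2/(m+1)$. Furthermore, $x_S\le Cm^2/M+|d_S|$ and
\[
\sqrt M|d_S|^{3/2}=\Big(\frac{(m+1)^3}M\Big)^{1/4}\Big(\frac{Md_S^2}{m+1}\Big)^{3/4}.
\]
With \eqref{eq:logs} and $x_S\le B$, these bounds yield
\begin{equation}\label{eq:S}
\EE\big[m^3/M+\sqrt M\,x_S^{3/2}+x_S^2\big]\le CM\log M .
\end{equation}
In \eqref{eq:id} we have $\sum\delta_k\le Cm^3/M$ and $K_S/w_*-\hat\nu\ge-1/w_*$. Also
\[
\Lambda(K_S)-\Lambda(n_2)\le CmM^{1/3}\le C(m^3/M+M).
\]
Now \eqref{eq:Rup}, \eqref{eq:Lam}, \eqref{eq:track}, \eqref{eq:logs} and \eqref{eq:S} give
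\begin{equation}\label{eq:Dup}
\mathcal D\le\kappa\hat\nu^{4/3}+CM\log M .
\end{equation}

\emph{Step 4, The actual backlog.}
In Stage 2, $w_*(R_*-R(W_l))=\bar\ell_l+\ab-P(W_l)$. Summing and using \eqref{eq:bx}, we obtain, for $k\le n$,
\begin{equation}\label{eq:dev}
\tilde q_k-\bar q_k=U_k+\frac{1\{k>S\}}{w_*}\Big[x_k+\sum_{l=S}^{k-1}(\bar\ell_l+o_l)\Big],
\end{equation}
where
\[
|U_k|\le|\mathcal M_k|+C\sum_{l<S}|d_l|/m_l+Cm^2/M+x_S/w_*
\]
and $\mathcal M$ is a martingale starting at zero, with increments of bounded variance. Doob's inequality, the Cauchy--Schwarz inequality, \eqref{eq:logs} and \eqref{eq:S} give $\EE\max_{k\le n}U_k^2\le CM\log M$.

The overflow $Y=\sum_{l=S}^{n-1}o_l$ is at most $\sum_{l<n}\alpha_l$. Considering $Y\le2\ab n$ and $Y>2\ab n$ separately gives
\[
Y^2\le2\ab nY+4\Big(\sum_{l<n}\alpha_l-\ab n\Big)^2 .
\]
By \eqref{eq:mom} and \eqref{eq:S}, the bracket in \eqref{eq:dev} at $k=n$ thus has second moment $O(M\log M)$. So $\EE\tilde q_n^2\le CM\log M$.

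Induction on \eqref{eq:bq} gives $q_k\le\tilde q_k+\max_{l<k}(r_l-\tilde q_l)^+$. The bracket in \eqref{eq:dev} is nonnegative and $\bar q_l\ge cK_l-C$. Therefore
\[
q_k\le\tilde q_k+(U^*-cK_k)^+,\qquad U^*=C+\max_{l<n}(r_l+|U_l|).
\]
Since $\max r_l^2\le\sum r_l^2$, we have $\EE(U^*)^2\le CM\log M$. Also $\sum_{k\le n}(U^*-cK_k)^+\le C(U^*)^2$. With \eqref{eq:bq}, \eqref{eq:def} and \eqref{eq:Dup}, we conclude that under $\Omega^\circ$
\begin{equation}\label{eq:up}
\EE\sum_{k<n}\mathsf c_k\le M^2\widehat V(q,e)+CM\log M,\qquad \EE q_n^2\le CM\log M .
\end{equation}

\emph{Step 5, Conclusion.}
For $j\ge n$, dynamic programming gives $\cJ_j=\inf_\Omega\EE[\sum_{k<n}\mathsf c_k+\cJ_{j-n}(q_n,x_n)]$. By Lemma \ref{lem:red}, \eqref{eq:low} and \eqref{eq:up},
\[
\cJ_j(q_0,x_0)=\cJ_{j-n}(0,B)+M^2\widehat V(q,e)+O(M\log M),
\]
and $\Omega^\circ$ attains the infimum to within $O(M\log M)$. Starting from $(0,0)$, use the Stage 3 rule for $n$ blocks. By Lemma \ref{lem:stage3}, both its cost and $\EE q_n^2$ are $O(M)$. Hence $\cJ_j(0,0)=\cJ_{j-n}(0,B)+O(M)$. Subtracting and multiplying by $\epsilon^2$ proves Theorem \ref{thm:main}. Part 1 of Theorem \ref{thm:policy} follows as well.

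By Lemma \ref{lem:stage3} and \eqref{eq:up}, blocks $n,\dots,j-1$ of $\Omega^\circ$ cost at most $C(M\log M+j)$. Since $J_j\ge J_n$, this proves part 2. It also gives the upper bound in part 3. The lower bound there follows from $Q(i+1)\ge\lambda(i)\tau$. Finally, \eqref{eq:one} with $s=w_*$ gives $\EE\sum_{k<j}r_k\le jR_*+B/w_*$ for every policy. So $\EE q_j$ grows linearly if $\lb>R_*$.

\section*{Appendix E: Proof of Theorem \ref{thm:packet}}
Attribute service to packets in order of arrival. Define the cost of a packet as $\tau$ times the sum over slots of its unsent data, in the original units. Packets arrive at rate $\eta$ and $\lb=\eta\,\EE b$. It therefore suffices to bound the mean cost of a packet, uniformly in its arrival slot. For the lower bound we count only a bounded time after the arrival, so the end of the averaging window has no effect.

\emph{Lower bound.} The unsent data of a packet is at least the positive part of $b$ minus all service offered since its arrival. The service offered before the next block boundary has mean at most $\epsilon\,\EE\log(1+gN_E/\tau)\le C\tau\log(1/\tau)$. Condition on the past at that boundary and on all later packet arrivals. The subsequent powers then form a policy for the system with no arrivals. Apply \eqref{eq:low} to that system, using that $J_n$ is nonincreasing in the energy and that $n\epsilon\le C$. The packet's mean cost is at least $\EE\widehat V_0(b,N_E)-C\tau\log(1/\tau)$.

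\emph{Upper bound.} Suppose that each cycle serves only its own packet. This can only increase the backlog. The cycle lengths $\Gamma$, counted in blocks, are then i.i.d.\ and independent of the arrival times.

Stages 1 and 2 last $n\le CM$ blocks. In Stage 3 we have $Z_{k+1}=Z_k+D_k>0$ for as long as the packet remains unfinished. Moreover $Z_n\le CM$ and $D_k\le A_0$. By \eqref{eq:D}, $\EE_k\exp(sD_k)\le\exp(-cs)$ for a small constant $s>0$. So Stage 3 lasts more than $l$ blocks with probability at most $\exp(s(CM-cl))$. The refill lasts more than $l$ blocks with probability at most $\exp(B)(\EE\exp(-\alpha))^l$. Hence $\EE\Gamma^2\le CM^2$.

By Lemma \ref{lem:stage3}, the scaled cost of Stage 3 has mean at most $C(\EE q_n^2+\EE\Gamma)$. With \eqref{eq:up}, the mean cost of a packet during its own cycle is at most $\EE\widehat V_0(b,N_E)+C\tau\log(1/\tau)$.

It remains to bound the wait. Let $X$ be the total cycle length of the packets that arrive in one block. For small $\eta$,
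\[
\EE X=\eta\epsilon\,\EE\Gamma\le C\eta\le\tfrac12,\qquad \Var X\le\eta\epsilon\,\EE\Gamma^2\le C\eta M .
\]
The unfinished work follows the recursion $\mathsf w\mapsto(\mathsf w+X-1)^+$ from zero, with i.i.d.\ $X$. By Kingman's bound \cite{kingman}, its mean never exceeds $\Var X/(2(1-\EE X))\le C\eta M$. A packet waits for the end of its block, for this work, and for the earlier packets of its own block. The last two are independent of its arrival, and the last has mean at most $\EE X$. Its mean waiting time is therefore at most $C(\epsilon+\eta)$. Waiting adds at most $q_{\max}$ times this amount to its cost, which completes the proof.

\end{document}
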